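\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\projs}{\Pi_{\mathbb{S}^m_+}}
\DeclareMathOperator{\rate}{rate}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Weak Second-Order Optimality of Gradient Methods\\ without Strict Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
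Randomly initialized gradient methods are known to avoid strict saddle points of constrained problems under strict complementarity. This paper studies what remains true without that assumption. For $C^\infty$ data and almost every initial point, we prove that a linearly convergent gradient method on the quadratic penalty function eventually passes the second-order test that generates second-order approximate KKT (AKKT2) points. No constraint qualification is needed. The result covers all nonlinear programs, and semidefinite constraints whose blocks have at most a simple zero eigenvalue at the limit. Likewise, the damped projected gradient method on a polyhedron attains the weak second-order necessary condition (WSONC). For quadratic programs, no assumption on the rate is required. Neither $C^\infty$ smoothness nor linear convergence can be dropped: with two bound constraints, both methods can converge from an open set to a point violating WSONC. Finally, we show that geometric updates of the penalty parameter can produce this failure even for a quadratic program.
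\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} 90C22; 90C26; 90C30; 90C46

\section{Introduction}

This paper is concerned with the problem
\begin{equation}\tag{NSDP}\label{NSDP}
\underset{x\in\R^n}{\text{minimize}}\quad f(x)\qquad
\text{subject to}\quad h(x)=0,\quad G(x)\succeq0,
\end{equation}
where $f\colon\R^n\to\R$, $h\colon\R^n\to\R^p$, and $G=\diag(G_1,\dots,G_s)\colon\R^n\to\mathbb S^m$ is block diagonal. When all blocks have order one, \eqref{NSDP} is a nonlinear programming (NLP) problem. If, in addition, $f$ is quadratic and the constraints are affine, it is a quadratic program (QP).

Second-order necessary conditions on the whole critical cone are NP-hard to test~\cite{MK87}, and they can fail at limit points of barrier methods~\cite{GT99}. Algorithms therefore aim at the weak second-order necessary condition (WSONC), which involves only the largest subspace of that cone~\cite{AMS07,FHM23}, or at its sequential version AKKT2~\cite{AHRS17}. Li, Yamakawa and Fukuda~\cite{LYF25} defined AKKT2 for~\eqref{NSDP}. They showed that a quadratic penalty method attains it if each subproblem is solved until a generalized Hessian is almost positive semidefinite. Their inner method must start near a minimizer at which all generalized Hessians are positive definite, and they ask for inner methods that work under weaker assumptions.

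For twice continuously differentiable functions, the plain gradient method would suffice, because it avoids strict saddle points from almost every initial point~\cite{LPPSJR19}. However, the Hessian of the penalty function jumps where strict complementarity fails. The same obstacle arises for projected gradient methods. Davis and Drusvyatskiy~\cite{DD22} extended the avoidance theorem to damped proximal methods when the saddle point has an active manifold, which for polyhedral constraints amounts to strict complementarity. Without it, the projected gradient method can converge from a set of positive measure to a point with a feasible direction of negative curvature~\cite{NLR18}. The limit in that example still satisfies WSONC. This leaves the question of whether random initialization always yields WSONC.

Other approaches change the method. Examples are multiplicative updates on simplices~\cite{PPW19}, a twice continuously differentiable penalty function~\cite{Y25}, randomized smoothing~\cite{GS26,LPYZZ26}, and randomly perturbed iterations for sparse optimization~\cite{Sparse26}. Here we keep the methods deterministic and unchanged. Our contributions are the following.
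\begin{itemize}
\item \textbf{Second-order optimality without strict complementarity:} For $C^\infty$ data and almost every initial point, linear convergence implies second-order optimality. This holds for the gradient method on the penalty function of any NLP problem, with an extension to semidefinite blocks (Theorem~\ref{thm:penalty}), and for the damped projected gradient method on any polyhedron (Theorem~\ref{thm:projected}). Limit points need not be isolated. For QPs, the assumption on the rate is automatic.
\item \textbf{Asymptotic expansion of the iterates:} Although the iteration map is nonsmooth, every linearly convergent sequence has an expansion to all orders in exponential polynomials with positive bases (Theorem~\ref{thm:expansion}). Thus each scalar constraint either stops changing sign or tends to zero faster than every geometric sequence.
\item \textbf{Necessity of both assumptions:} With four variables and two bound constraints, both methods can converge from an open set to a point violating WSONC. This happens for a $C^\infty$ objective with sublinear convergence and, for every finite $r$, for a $C^r$ objective with linear convergence (Theorem~\ref{thm:counter}). The step sizes may be chosen adaptively.
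\item \textbf{Failure caused by penalty updates:} If the second-order test is omitted, the penalty method with geometric updates can converge from an open set to a point violating WSONC, even for a QP (Theorem~\ref{thm:qp}).
\end{itemize}

The main difficulty is that the iterates may switch among the smooth branches of the method infinitely often. Switching among unstable systems can produce a stable one, as is well known in control theory~\cite{L03}. Our examples realize this effect inside a gradient method. The positive results must therefore exclude persistent switching at every exponential scale. We subtract one term of the expansion at a time, as is classical for smooth systems (see, e.g.,~\cite{FS87}), and observe that each rescaled remainder again follows a gradient iteration. Lemma~\ref{lm:polynomial} analyzes that iteration. Related non-oscillation questions are studied for conewise linear systems in~\cite{SHP10} and for analytic gradient flows in~\cite{KMP00}.

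Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:existing} recalls the optimality conditions and the methods. The positive results are proved in Section~\ref{sec:positive}, and the examples are constructed in Section~\ref{sec:negative}. Section~\ref{sec:conclusion} lists the cases that remain open.

\section{Preliminaries}\label{sec:prelim}

We write $\Pi_K$ for the projection onto a closed convex set $K$, $[\cdot]_+$ for the positive part, and $\partial^2\phi$ for the Clarke generalized Jacobian of $\nabla\phi$. The letter $C$ denotes constants that may change from line to line. For a sequence $\{r^k\}$, we set
\[
\rate(r^k)\coloneqq\limsup_{k\to\infty}\|r^k\|^{1/k}.
\]
We say that $x^k\to\bar x$ \emph{linearly} if $\rate(x^k-\bar x)<1$.

An \emph{exponential polynomial} is a finite sum $\sum_\mu\mu^k\pi_\mu(k)$, where the \emph{bases} $\mu$ lie in $(0,1)$ and the $\pi_\mu$ are polynomials with vector coefficients. A nonzero scalar exponential polynomial whose bases are all at least $\mu$ eventually has a constant sign and modulus at least $\mu^k/C$.

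\begin{definition}
A continuously differentiable function $\theta$ on a Euclidean space is \emph{conewise quadratic} if there are finitely many nonzero linear forms $\ell_i$ such that $\theta(u)=\frac12\inner{M_ju}{u}$, with $M_j$ self-adjoint, on the $j$-th chamber. The \emph{chambers} are the closures of the connected components of $\{u:\ell_i(u)\ne0\text{ for all }i\}$.
\end{definition}

The gradient of such a function is Lipschitz continuous and positively homogeneous, and it equals $M_ju$ on the $j$-th chamber. The chambers containing a point $u$ correspond to the chambers determined by the forms that vanish at $u$. Their matrices $M_j$ define a conewise quadratic function $\theta_u$ with
\begin{equation}\label{eq:local}
\nabla\theta(u+d)=\nabla\theta(u)+\nabla\theta_u(d)
\quad\text{if }|\ell_i(d)|<|\ell_i(u)|\text{ for all $i$ with }\ell_i(u)\neq0 .
\end{equation}
The function $\theta_u$ depends only on the signs of the numbers $\ell_i(u)$. If $\theta$ is convex in a group of variables, then so is $\theta_u$.

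We also use the following descent inequality. Let $\Psi$ be convex and differentiable, let $a>0$, and put $E=\frac a2\|\cdot\|^2-\Psi$. Then $E(w+d)\le E(w)+\inner{\nabla E(w)}{d}+\frac a2\|d\|^2$. Taking $ad=e-\nabla E(w)$ gives
\begin{equation}\label{eq:descent}
aw^+=\nabla\Psi(w)+e\quad\Longrightarrow\quad
E(w^+)\le E(w)-\frac{\|\nabla E(w)\|^2-\|e\|^2}{2a}.
\end{equation}

\section{Existing optimality conditions and methods}\label{sec:existing}

Let $\F$ be the feasible set of~\eqref{NSDP}, and let $L(x,\mu,\Omega)\coloneqq f(x)-\inner{h(x)}{\mu}-\inner{G(x)}{\Omega}$.

\begin{definition}
A point $\bar x\in\F$ satisfies WSONC if there are $\mu\in\R^p$ and $\Omega\succeq0$ such that $\nabla_xL(\bar x,\mu,\Omega)=0$, $\inner{G(\bar x)}{\Omega}=0$, and
\[
d^\top\nabla^2_{xx}L(\bar x,\mu,\Omega)d
+2\inner{\Omega}{\D G(\bar x)[d]\,G(\bar x)^\dagger\,\D G(\bar x)[d]}\ge0
\quad\forall d\in S(\bar x).
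\]
Here $S(\bar x)\coloneqq\{d:\D h(\bar x)d=0,\ U^\top\D G(\bar x)[d]U=0\}$, and the columns of $U$ span $\ker G(\bar x)$.
\end{definition}

For affine NLP constraints, this says that $\bar x$ is a KKT point and that $\nabla^2f(\bar x)$ is positive semidefinite on the directions that keep all active constraints active. The quadratic penalty function is
\[
\phi_\rho\coloneqq f+\rho\mathcal P,\qquad
\mathcal P(x)\coloneqq\tfrac12\|h(x)\|^2+\tfrac12\|\projs(-G(x))\|_{\rm F}^2 .
\]
The penalty method of~\cite{LYF25} accepts a point $x$ as a solution of its subproblem when
\begin{equation}\label{eq:test}
\|\nabla\phi_\rho(x)\|\le\varepsilon
\quad\text{and}\quad
H\succeq-\varepsilon I\ \text{ for some }H\in\partial^2\phi_\rho(x).
\end{equation}
The next result explains the role of this test. We use it only to interpret our theorems, and we refer to~\cite{LYF25} for the definitions of AKKT2, its complementary variant CAKKT2, and the weak constant rank (WCR) property.

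\begin{proposition}[{\cite[Theorems 4.8 and 5.3]{LYF25}}]\label{prop:LYF}
Let $x^k$ satisfy~\eqref{eq:test} with $\rho_k\to\infty$ and $\varepsilon_k\to0$. Let $x^*$ be an accumulation point near which $\mathcal P\le\psi\|\nabla\mathcal P\|$ for a continuous function $\psi$ with $\psi(x^*)=0$. Then $x^*$ satisfies CAKKT2 and AKKT2. Moreover, AKKT2 implies WSONC under Robinson's constraint qualification and WCR.
\end{proposition}

We study the gradient method on the penalty function,
\begin{equation}\label{eq:GD}
x^{k+1}=x^k-\eta\nabla\phi_\rho(x^k),
\end{equation}
and, when $\F$ is a polyhedron, the damped projected gradient method,
\begin{equation}\label{eq:PG}
x^{k+1}=(1-\alpha)x^k+\alpha\,\Pi_\F\bigl(x^k-\gamma\nabla f(x^k)\bigr).
\end{equation}
As in~\cite{DD22}, the damping prevents a set of positive measure from being mapped into a null set. For~\eqref{eq:GD}, strict complementarity at a limit $\bar x$ means that $G(\bar x)$ is nonsingular. Equivalently, the ranks of the slack $\projs(G(\bar x))$ and the multiplier $\rho\projs(-G(\bar x))$ add up to $m$.

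\section{Second-order optimality of gradient methods}\label{sec:positive}

We treat both methods through the following local structure.

\begin{definition}\label{def:type}
A map $F$ is \emph{of gradient type} at $\bar x\in\R^n$ if
\[
F(x)=R\bigl(x,\nabla\theta(c(x))\bigr)\quad\text{near }\bar x,
\]
where $\theta$ is conewise quadratic with matrices $M_j$, and the following conditions hold.
\begin{enumerate}[(i)]
\item The maps $R$ and $c$ are $C^\infty$, with $c(\bar x)=0$ and $R(\bar x,0)=\bar x$.
\item Put $B\coloneqq\D_xR(\bar x,0)$ and $J\coloneqq\D c(\bar x)$. For some inner product on $\R^n$, the map $B$ is self-adjoint, the derivative of $R$ in its second argument at $(\bar x,0)$ is $J^*$, and every $B_j\coloneqq B+J^*M_jJ$ is positive semidefinite.
\end{enumerate}
We call $F_j(x)\coloneqq R(x,M_jc(x))$ a \emph{branch} of $F$. It is \emph{active} at $x$ if $c(x)$ lies in the $j$-th chamber.
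\end{definition}

Note that $\D F_j(\bar x)=B_j$. We begin with two lemmas on piecewise linear gradient iterations. In both, $\Psi(y,\xi)$ is conewise quadratic in $(y,\xi)$ and convex in $y$.

\begin{lemma}\label{lm:energy}
Fix $\xi$, put $E(w)\coloneqq\frac12\|w\|^2-\Psi(w,\xi)$, and let $w^{k+1}=\nabla_y\Psi(w^k,\xi)+e^k$. Suppose that either
\[
\textup{(a)}\ \ \xi=0\ \text{ and }\ \rate(w^k)\le1,
\qquad\text{or}\qquad
\textup{(b)}\ \ e^k\to0\ \text{ and }\ w^k=o(k).
\]
Then there are $E_*\in\R$, $C>0$, and $q\in(0,1)$, with $E_*=0$ in case \textup{(a)}, such that
\begin{equation}\label{eq:energy}
|E(w^k)-E_*|+\|\nabla E(w^k)\|^2\le C\Bigl(q^k+\sum_iq^{|i-k|}\|e^i\|^2\Bigr)\quad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
At each point, $E$ and its gradient agree with those of one of finitely many quadratic polynomials $Q_j$. If $Q_j$ has a stationary point, with value $v_j$, then $|Q_j-v_j|\le C\|\nabla Q_j\|^2$ everywhere. Otherwise, $\|\nabla Q_j\|$ is bounded away from zero.

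In case (a), each $Q_j$ is a quadratic form and $v_j=0$. By~\eqref{eq:descent}, the numbers $t_k\coloneqq E(w^k)$ satisfy
\begin{equation}\label{eq:scalar}
t_{k+1}\le t_k-\kappa|t_k|+\|e^k\|^2
\end{equation}
for some $\kappa\in(0,1)$. Thus $t_{k+1}\le(1\pm\kappa)t_k+\|e^k\|^2$ for both signs. We iterate the inequality with $1-\kappa$ from $0$ to $k$, and the one with $1+\kappa$ from $k$ to infinity. Since $\rate(t_k)\le1$, we obtain
\[
-\sum_{i\ge k}(1+\kappa)^{k-1-i}\|e^i\|^2\le t_k\le(1-\kappa)^k|t_0|+\sum_{i<k}(1-\kappa)^{k-1-i}\|e^i\|^2 .
\]
Moreover, $\|\nabla E(w^k)\|^2\le2(t_k-t_{k+1})+\|e^k\|^2$ by~\eqref{eq:descent}. This proves~\eqref{eq:energy}.

In case (b), the sequence also satisfies the recursion for $\xi=0$, with bounded errors. By case (a), $\frac12\|w^k\|^2-\Psi(w^k,0)$ is bounded. Hence $|E(w^k)|\le C(1+\|w^k\|)=o(k)$. Let $\mathcal V$ be the finite set consisting of $0$ and the values $v_j$. By~\eqref{eq:descent},
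\[
E(w^{k+1})\le E(w^k)-\kappa\min\{1,\dist(E(w^k),\mathcal V)\}+\|e^k\|^2 .
\]
Since $e^k\to0$, for each $t\notin\mathcal V$ and all large $k$, the inequality $E(w^k)\le t$ implies $E(w^{k+1})\le t$. Therefore $E(w^k)$ has a limit $E_*\in[-\infty,\infty]$. If $E_*\notin\mathcal V$, then $E(w^k)$ eventually decreases by a fixed amount at every step, contrary to $E(w^k)=o(k)$. Thus $E_*\in\mathcal V$, and $t_k\coloneqq E(w^k)-E_*$ satisfies~\eqref{eq:scalar} for all large $k$. We conclude as in case (a).
\end{proof}

The next lemma is the key step. Polynomial forcing must be allowed, because a product of eigenvalues of the $B_j$ may again be an eigenvalue.

\begin{lemma}\label{lm:polynomial}
Let $\xi(k)$ be a polynomial, and suppose that
\[
y^{k+1}=\nabla_y\Psi(y^k,\xi(k))+e^k,\qquad\rate(y^k)\le1,\qquad\rate(e^k)<1.
\]
Then there is a polynomial $\pi$ such that $\rate(y^k-\pi(k))<1$.
\end{lemma}

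\begin{proof}
Let $d_0\ge0$ be an integer with $\deg\xi\le d_0$. Lemma~\ref{lm:energy}(a), applied with errors $O(k^{d_0})$, gives $y^{k+1}-y^k=O(k^{d_0})$. Hence, for $d=d_0+1$,
\begin{equation}\label{eq:degree}
\deg\xi\le d\quad\text{and}\quad y^k=o(k^{d+1}).
\end{equation}
We prove the assertion under~\eqref{eq:degree} by induction on $d$, for all $\Psi$ simultaneously. If $d=0$, Lemma~\ref{lm:energy}(b) gives $\rate(y^{k+1}-y^k)<1$, so a constant $\pi$ suffices. Let $d\ge1$.

\emph{Step 1: rescaling.} For $k\ge1$, put $N_k\coloneqq k(k+1)\cdots(k+d-1)$, $w^k\coloneqq y^k/N_k$, and $m_k\coloneqq1+\|w^k\|=o(k)$. Write $\xi(k)/N_k=\xi_0+\xi_1/k+O(k^{-2})$. By homogeneity,
\begin{equation}\label{eq:rescaled}
(1+d/k)\,w^{k+1}=\nabla_y\Psi(w^k,\xi_0+\xi_1/k)+O(k^{-2}).
\end{equation}
In particular, $w^{k+1}=\nabla_y\Psi(w^k,\xi_0)+O(m_k/k)$. Lemma~\ref{lm:energy}(b) applies to $E(w)\coloneqq\frac12\|w\|^2-\Psi(w,\xi_0)$ and shows that $w^{k+1}-w^k\to0$. Thus $m_i\le C(1+|i-k|)m_k$. Since also $1/i\le(1+|i-k|)/k$, estimate~\eqref{eq:energy} yields
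\begin{equation}\label{eq:level}
|E(w^k)-E_*|\le Cm_k^2/k^2 .
\end{equation}

\emph{Step 2: a second energy.} Define
\[
E_k(w)\coloneqq\tfrac12(1+d/k)\|w\|^2-\Psi(w,\xi_0+\xi_1/k),\qquad g^k\coloneqq\nabla E_k(w^k).
\]
Then
\[
k(E_k(w)-E_*)=k(E(w)-E_*)+\tfrac d2\|w\|^2-\chi_k(w),\qquad
\chi_k(w)\coloneqq\int_0^1\inner{\nabla_\xi\Psi(w,\xi_0+t\xi_1/k)}{\xi_1}\,dt .
\]
Since $\nabla\Psi$ is Lipschitz continuous, $|\chi_k(w)|\le C(1+\|w\|)$ and $|\chi_{k+1}(w)-\chi_k(w)|\le C/k^2$. By~\eqref{eq:level}, there is a constant $C_1$ such that
\[
V_k\coloneqq k(E_k(w^k)-E_*)+C_1\ge m_k^2/8
\]
for all large $k$. Applying~\eqref{eq:descent} to~\eqref{eq:rescaled}, and then using~\eqref{eq:level}, we obtain for large $k$
\[
V_{k+1}\le V_k-\tfrac k4\|g^k\|^2+|E(w^{k+1})-E_*|+C/k^2
\le(1+C/k^2)V_k-\tfrac k4\|g^k\|^2 .
\]
Consequently, $\{w^k\}$ is bounded and $\sum_kk\|g^k\|^2<\infty$.

\emph{Step 3: convergence of $w^k$.} On the $j$-th chamber, write $\nabla_y\Psi(y,\xi)=S_jy+T_j\xi$, with $S_j$ self-adjoint. For large $k$, all eigenvalues of $(1+d/k)I-S_j$ have modulus at least $1/k$. Hence $k\|g^k\|\ge\|w^k-z_j(k)\|$ for some $j$ depending on $k$, where
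\[
z_j(k)\coloneqq\bigl((1+d/k)I-S_j\bigr)^{-1}T_j(\xi_0+\xi_1/k).
\]
Each $z_j$ is rational in $k$, so it either converges or tends to infinity in norm. Let $W$ be the finite set consisting of $0$ and the finite limits. Since $\{w^k\}$ is bounded,
\[
\dist(w^k,W)\le k\|g^k\|+o(1).
\]
By Step 2 and the Cauchy--Schwarz inequality, $\sum_{k=N}^{2N}\|g^k\|\to0$ as $N\to\infty$. Thus $\min_{N\le k\le2N}k\|g^k\|\to0$. By~\eqref{eq:rescaled}, we also have $\sum_{k=N}^{2N}\|w^{k+1}-w^k\|\to0$. It follows that $\dist(w^N,W)\to0$. As $W$ is finite and $w^{k+1}-w^k\to0$, the sequence $w^k$ converges to some $v$. Passing to the limit in~\eqref{eq:rescaled} gives $v=\nabla_y\Psi(v,\xi_0)$.

\emph{Step 4: lowering the degree.} Put $\tilde y^k\coloneqq y^k-k^dv$ and $\tilde\xi(k)\coloneqq\xi(k)-k^d\xi_0$. Both are $o(k^d)$. By~\eqref{eq:local}, for large $k$,
\[
\tilde y^{k+1}=\nabla_y\Psi_{(v,\xi_0)}(\tilde y^k,\tilde\xi(k))+\beta(k)+e^k,
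\qquad\beta(k)\coloneqq\bigl(k^d-(k+1)^d\bigr)v .
\]
This is a recursion of the original form, for the function $\Psi_{(v,\xi_0)}(y,\xi)+\inner{\beta}{y}$ with parameter $(\xi,\beta)$. It satisfies~\eqref{eq:degree} with $d-1$ in place of $d$, so the induction hypothesis applies.
\end{proof}

\subsection{Asymptotic expansion of the iterates}

\begin{theorem}\label{thm:expansion}
Let $F$ be of gradient type at $\bar x$, and let $x^{k+1}=F(x^k)$ converge linearly to $\bar x$.
\begin{enumerate}[{\rm(i)}]
\item For every $\delta>0$, there is an exponential polynomial $P$ with $\rate(x^k-\bar x-P(k))<\delta$.
\item If a branch $F_j$ is active at infinitely many iterates, then $\rate(x^{k+1}-F_j(x^k))=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $\bar x=0$ and use the inner product of Definition~\ref{def:type}. Consider the multiplicative semigroup generated by $1/2$ and by all eigenvalues of the $B_j$ that lie in $(0,1)$. Its elements form a sequence $\mu_1>\mu_2>\cdots$ tending to zero. Put $\mu_0\coloneqq1$. Let $\mathcal E_N$ be the set of exponential polynomials with bases among $\mu_1,\dots,\mu_N$, so that $\mathcal E_0=\{0\}$.

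(i) We show by induction on $N$ that some $P\in\mathcal E_N$ satisfies $\rate(x^k-P(k))<\mu_N$. For $N=0$, this is linear convergence. Given such a $P$, put
\[
r^k\coloneqq x^k-P(k),\qquad\mu\coloneqq\max\{\rate(r^k),\mu_{N+1}\}<\mu_N .
\]
We write $\approx$ for equality up to a sequence of rate less than $\mu$. Taylor's formula of sufficiently high order gives
\[
c(P(k))\approx u(k)+\mu^k\zeta(k),
\]
where $u\in\mathcal E_N$, and $\zeta$ is a polynomial that vanishes unless $\mu=\mu_{N+1}$. Since $P(k)$ and $r^k$ have rates less than one,
\[
d^k\coloneqq c(x^k)-u(k)\approx Jr^k+\mu^k\zeta(k).
\]
Each $\ell_i(u(k))$ either vanishes identically, or eventually has a constant sign and modulus at least $\mu_N^k/C$. As $\rate(d^k)\le\mu<\mu_N$, formula~\eqref{eq:local} gives, for large $k$,
\[
\nabla\theta(c(x^k))=Mu(k)+\nabla\tilde\theta(d^k).
\]
Here $M$ is one of the $M_j$, and neither $M$ nor $\tilde\theta\coloneqq\theta_{u(k)}$ depends on $k$. Taylor's formula also gives
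\[
R(P(k),Mu(k))-P(k+1)\approx\tilde u(k)+\mu^k\beta(k),
\]
where $\tilde u\in\mathcal E_N$, and $\beta$ is a polynomial that vanishes unless $\mu=\mu_{N+1}$. Therefore
\[
r^{k+1}\approx\tilde u(k)+\mu^k\beta(k)+Br^k+J^*\nabla\tilde\theta\bigl(Jr^k+\mu^k\zeta(k)\bigr).
\]
All terms other than $\tilde u(k)$ have rate at most $\mu$, so $\tilde u=0$. It follows that $y^k\coloneqq\mu^{-k}r^k$ satisfies the recursion of Lemma~\ref{lm:polynomial} with $\xi=(\beta,\zeta)$ and
\[
\Psi(y,\beta,\zeta)\coloneqq\mu^{-1}\Bigl(\tfrac12\inner{By}{y}+\inner{\beta}{y}+\tilde\theta(Jy+\zeta)\Bigr).
\]
This function is convex in $y$ because every $B_j$ is positive semidefinite. Hence $r^k\approx\mu^k\pi(k)$ for a polynomial $\pi$.

Suppose that $\mu>\mu_{N+1}$. Then $\beta=0$ and $\zeta=0$, and $\pi\ne0$ because $\rate(r^k)=\mu$. Dividing the recursion for $y^k$ by $k^{\deg\pi}$ and passing to the limit shows that the leading coefficient $v$ of $\pi$ satisfies $B_jv=\mu v$ for some $j$. Thus $\mu$ belongs to the semigroup, contrary to $\mu_{N+1}<\mu<\mu_N$. Hence $\mu=\mu_{N+1}$, and $P(k)+\mu^k\pi(k)$ completes the induction.

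(ii) Fix $i$. For every $N$, the sequence $\ell_i(c(x^k))$ is the sum of an element of $\mathcal E_N$ and a sequence of rate less than $\mu_N$. So it either eventually has a constant nonzero sign, or has rate zero. If $c(x^k)$ lies in the $j$-th chamber infinitely often, the violation of each inequality defining that chamber therefore has rate zero. By Hoffman's error bound, so does the distance from $c(x^k)$ to the chamber. The Lipschitz map $u\mapsto\nabla\theta(u)-M_ju$ vanishes on the chamber, and the assertion follows.
\end{proof}

\subsection{Validity of the second-order conditions}

The following lemma is a variant of the usual center-stable manifold argument that tolerates errors of rate zero. Call a matrix \emph{unstable} if it has an eigenvalue greater than one and is self-adjoint and positive semidefinite for some inner product.

\begin{lemma}\label{lm:null}
Let $X\subset\R^n$ and $\kappa\in(0,1)$, and let $F\colon X\to\R^n$ satisfy $\|F(x)-F(y)\|\ge\kappa\|x-y\|$. Let $\tilde F$ be continuously differentiable on an open set $U$. Consider the initial points whose iterates under $F$ stay in $X$, converge to a point of $U$ where $\D\tilde F$ is unstable, and satisfy $\rate(x^{k+1}-\tilde F(x^k))=0$. These points form a Lebesgue null set.
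\end{lemma}

\begin{proof}
Let $\D\tilde F(\hat x)$ be unstable, and let $|\cdot|$ be the corresponding norm. Let $P$ be the orthogonal projector onto the eigenspace of the largest eigenvalue $\lambda$, and let $\lambda'\in[1,\lambda)$ bound the other eigenvalues. Choose a bounded open convex neighborhood $V\subset U$ of $\hat x$ on which $|\D\tilde F-\D\tilde F(\hat x)|\le(\lambda-\lambda')/4$. With $\Delta(d)\coloneqq|Pd|-|d-Pd|$ and $a\coloneqq(\lambda+\lambda')/2>1$, we have
\[
\Delta(\tilde F(x)-\tilde F(y))\ge a\,\Delta(x-y)\quad\forall x,y\in V.
\]
Countably many such neighborhoods cover all points $\hat x$. Fix one of them, an integer $N$, and $0<\delta<\kappa^n$. It suffices to treat the set $Z$ of initial points whose iterates stay in $X$ and satisfy $x^k\in V$ and $|x^{k+1}-\tilde F(x^k)|\le\delta^k$ for all $k\ge N$.

For two such sequences, $\Delta_k\coloneqq\Delta(x^k-y^k)$ is bounded and satisfies $\Delta_{k+1}\ge a\Delta_k-4\delta^k$. Hence $\Delta_k\le C\delta^k$ for $k\ge N$, with $C$ independent of the sequences. Every line parallel to a fixed eigenvector for $\lambda$ thus meets the closure of $F^k(Z)$ in a set of diameter at most $C\delta^k$. By Fubini's theorem, this closure has measure at most $C\delta^k$. The inverse of $F^k$ is $\kappa^{-k}$-Lipschitz, so the outer measure of $Z$ is at most $C(\delta/\kappa^n)^k$, which tends to zero.
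\end{proof}

We now prove the main result for the penalty function. Let $X\subset\R^n$ be open and convex, and let $\Lambda>0$ satisfy
\begin{equation}\label{eq:Lambda}
\bigl\|\nabla^2_{xx}L\bigl(x,-\rho h(x),\rho\projs(-G(x))\bigr)\bigr\|
+\rho\|\D h(x)\|^2+\rho\|\D G(x)\|^2\le\Lambda\quad\forall x\in X,
\end{equation}
where the norms are operator norms and $\mathbb S^m$ carries the Frobenius norm. Since the projection is nonexpansive, $\nabla\phi_\rho$ is $\Lambda$-Lipschitz on $X$.

\begin{theorem}\label{thm:penalty}
Let $f$, $h$, and $G$ be $C^\infty$, and let $0<\eta<1/\Lambda$. The following holds for almost every $x^0\in X$. Suppose that the iterates~\eqref{eq:GD} stay in $X$ and converge linearly to a point $\bar x\in X$ with $\dim\ker G_i(\bar x)\le1$ for $i=1,\dots,s$. Then
\[
\liminf_{k\to\infty}\ \min_{H\in\partial^2\phi_\rho(x^k)}\lambda_{\min}(H)\ge0 .
\]
In particular, for every $\varepsilon>0$, all sufficiently late iterates satisfy~\eqref{eq:test}, and $\partial^2\phi_\rho(\bar x)$ contains a positive semidefinite matrix. For NLP problems, the assumption on the kernels always holds.
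\end{theorem}

\begin{proof}
For an integer vector $r=(r_1,\dots,r_s)$, let $\sigma_{r_i}(G_i)$ be the sum of the squares of the $r_i$ smallest eigenvalues of $G_i$, and put
\[
\phi^r\coloneqq f+\frac\rho2\|h\|^2+\frac\rho2\sum_i\sigma_{r_i}(G_i).
\]
This function is $C^\infty$ on the open set where, in each block, those eigenvalues are separated from the others. The map $F\coloneqq\mathrm{id}-\eta\nabla\phi_\rho$ satisfies the assumption of Lemma~\ref{lm:null} with $\kappa=1-\eta\Lambda$. We discard the null sets given by that lemma for the finitely many maps $\tilde F=\mathrm{id}-\eta\nabla\phi^r$.

Let $\bar x$ be as in the statement, so that $\nabla\phi_\rho(\bar x)=0$. Let $r_i$ be the number of negative eigenvalues of $G_i(\bar x)$. For each singular block, let $-c_i(x)$ be the eigenvalue of $G_i(x)$ that vanishes at $\bar x$. It is simple, so $c_i$ is $C^\infty$ near $\bar x$. Locally, $\phi_\rho=\phi^r+\frac\rho2\|[c]_+\|^2$. Thus $F$ has the form in Definition~\ref{def:type}, with the standard inner product and
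\[
R(x,u)=x-\eta\nabla\phi^r(x)+\D c(x)^\top u,\qquad\theta(u)=-\frac{\eta\rho}2\|[u]_+\|^2 .
\]
The branches are $\mathrm{id}-\eta\nabla\phi^{r'}$, where $r'$ is obtained from $r$ by adding one in some of the singular blocks. The Hessian of $\frac12\sigma_{r_i'}$ at $G_i(\bar x)$ is a limit of derivatives of the semidefinite projection, as one sees by approaching $G_i(\bar x)$ along $G_i(\bar x)+tI$ or $G_i(\bar x)-tI$. Its norm is therefore at most one. By~\eqref{eq:Lambda}, $\|\nabla^2\phi^{r'}(\bar x)\|\le\Lambda$. So all $B_j$ are positive definite, and $F$ is of gradient type at $\bar x$.

By Theorem~\ref{thm:expansion}(ii) and the choice of $x^0$, a branch that is active infinitely often cannot have an unstable derivative at $\bar x$. For each such branch, $\nabla^2\phi^{r'}(\bar x)\succeq0$, and for large $k$ no other branch is active at $x^k$. Since $\nabla\phi_\rho$ is piecewise smooth near $\bar x$, the set $\partial^2\phi_\rho(x^k)$ lies in the convex hull of the matrices $\nabla^2\phi^{r'}(x^k)$ of the active branches~\cite[Section 4.3]{S12}. This proves the inequality. The assertion on $\partial^2\phi_\rho(\bar x)$ follows because $\partial^2\phi_\rho$ is locally bounded and has a closed graph.
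\end{proof}

\begin{theorem}\label{thm:projected}
Let the constraints be affine with $G$ diagonal. Let $f$ be $C^\infty$, with $\|\nabla^2f\|\le\Lambda$ on an open convex set $X$. Let $0<\gamma<1/\Lambda$ and $0<\alpha\le1/3$. For almost every $x^0\in X$, if the iterates~\eqref{eq:PG} stay in $X$ and converge linearly to $\bar x\in X$, then $\bar x$ satisfies WSONC.
\end{theorem}

\begin{proof}
The iteration map $F$ satisfies the assumption of Lemma~\ref{lm:null} with $\kappa=1-\alpha(2+\gamma\Lambda)>0$. We discard the null sets for the finitely many maps $\tilde F$ obtained by replacing $\F$ in~\eqref{eq:PG} with the affine hull of one of its faces.

The limit $\bar x$ is a fixed point of $F$, and hence a KKT point. Let $\mathcal C$ be the critical cone at $\bar x$, that is, the set of tangent directions orthogonal to $\nabla f(\bar x)$. For small $u$,
\[
\Pi_\F(\bar x-\gamma\nabla f(\bar x)+u)=\bar x+\Pi_{\mathcal C}(u).
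\]
Moreover, $\Pi_{\mathcal C}$ is piecewise linear, and its pieces are the orthogonal projectors $P_j$ onto the spans of the faces of $\mathcal C$; see~\cite[Section 4.1]{FP03}. Thus $F$ has the form in Definition~\ref{def:type} with
\[
c(x)=x-\bar x-\gamma(\nabla f(x)-\nabla f(\bar x)),\quad
\theta(u)=\frac\alpha2\|\Pi_{\mathcal C}(u)\|^2,\quad
R(x,u)=(1-\alpha)x+\alpha\bar x+u .
\]
Here $J=I-\gamma\nabla^2f(\bar x)\succ0$. For the inner product $x^\top Jy$ on the space of $x$, we have $J^*=I$, and $B_j=(1-\alpha)I+\alpha P_jJ$ is self-adjoint and positive definite. Hence $F$ is of gradient type. Its branches are among the maps $\tilde F$ above, because $\mathcal C$ is a face of the tangent cone and $P_j\nabla f(\bar x)=0$.

Some branch is active infinitely often. By Theorem~\ref{thm:expansion}(ii) and the choice of $x^0$, its matrix $B_j$ has no eigenvalue greater than one. Therefore $P_jJP_j\preceq I$, which means that $\nabla^2f(\bar x)$ is positive semidefinite on the range of $P_j$. This range contains $\mathcal C\cap(-\mathcal C)=S(\bar x)$.
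\end{proof}

\begin{corollary}\label{cor:qp}
For QPs, Theorems~\ref{thm:penalty} and~\ref{thm:projected} hold with convergence in place of linear convergence.
\end{corollary}

\begin{proof}
The maps $R$ and $c$ are now affine. Near $\bar x$, the vectors $y^k=x^k-\bar x$ satisfy $y^{k+1}=\nabla_y\Psi(y^k,0)$ with $\Psi(y,\xi)=\frac12\inner{By}{y}+\theta(Jy+\xi)$. Lemma~\ref{lm:energy}(a) gives $\rate(y^{k+1}-y^k)<1$.
\end{proof}

\begin{remark}
Convergence of~\eqref{eq:GD} is also linear whenever $|\phi_\rho(x)-\phi_\rho(\bar x)|\le C\|\nabla\phi_\rho(x)\|^2$ near the limit. Indeed, each step decreases $\phi_\rho$ by at least $\frac\eta2\|\nabla\phi_\rho(x^k)\|^2$. Under the assumptions of Theorem~\ref{thm:penalty}, the gradient method from a random point with a density is thus an inner method that almost surely meets~\eqref{eq:test} in finitely many steps, and Proposition~\ref{prop:LYF} applies to the resulting penalty method. It needs neither an initial point near a minimizer nor positive definiteness of the generalized Hessians. The theorem also covers augmented Lagrangian subproblems, since these are penalty functions for shifted constraints.
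\end{remark}

\section{Examples whose limit points violate WSONC}\label{sec:negative}

We first construct a periodically forced system in which activating and releasing two bounds cancels an unstable direction. We then generate the forcing inside an optimization problem.

Index the coordinates of $\R^3$ by $0,1,2$, and put
\[
K\coloneqq\{u\in\R^3:u_1\ge0,\ u_2\ge0\},\qquad
\mathbf e\coloneqq(1,0,0)^\top,\qquad
A\coloneqq\begin{bmatrix}1&2&4\\2&1&-5\\4&-5&-2\end{bmatrix}.
\]
Let $A'$ be obtained from $A$ by setting the last row and column to zero. The eigenvalues of $A$ are $5$ and $(-5\pm\sqrt{117})/2$, and $(1,-2,2)^\top$ is an eigenvector for the largest one, $5$. This eigenvector has a negative inner product with
\[
\exp(A')\mathbf e=\tfrac12(e^3+e^{-1},\ e^3-e^{-1},\ 0)^\top .
\]
Hence $\mathbf e^\top\exp(tA)\exp(A')\mathbf e$ is positive at $t=0$ and negative for large $t$. Choose $t_*>0$ with
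\begin{equation}\label{eq:cancel}
\mathbf e^\top\exp(t_*A)\exp(A')\mathbf e=0,
\end{equation}
and put $T\coloneqq3+t_*$.

Choose nonnegative $T$-periodic $C^\infty$ functions $u^*,\nu^*\colon\R\to\R^3$ with $u_0^*=\nu_0^*=0$ as follows. For $i=1,2$ and $t\in[0,T]$, we have $u_i^*(t)>0$ exactly when $t\in(i,T-1)$, and $\nu_i^*(t)>0$ exactly when $t\notin[i,T-1]$. Given $\kappa\ge0$, set
\[
A_\kappa\coloneqq A+\kappa I,\qquad b\coloneqq\dot u^*-A_\kappa u^*-\nu^* .
\]

\begin{definition}
Let $\varepsilon\ge0$ and $t'\le T$. A Lipschitz function $u\colon[0,t']\to\R^3$ is an \emph{$\varepsilon$-solution} if
\[
\dot u=A_\kappa u+b+\nu+e\quad\text{almost everywhere},
\]
where $\int_0^{t'}\|e\|\le\varepsilon$ and $\nu_0=0$, and where for $i=1,2$ we have $\nu_i\ge0$, $u_i\ge-\varepsilon$, and $\nu_i=0$ whenever $u_i>\varepsilon$.
\end{definition}

In particular, $u^*$ is a $0$-solution with $u^*(0)=u^*(T)=0$.

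\begin{lemma}\label{lm:trap}
For all $\kappa\ge0$ and $\tau\ge1$, there are $R_0,\varepsilon,C_0>0$ such that every $\varepsilon$-solution with $\|u(0)\|\le R_0$ satisfies $\|u\|\le C_0$ and, if $t'=T$, also $\|u(T)\|\le R_0/\tau$.
\end{lemma}

\begin{proof}
First let $u$ be a $0$-solution on $[0,T]$ with $\|u(0)\|\le R_0$, and put $v\coloneqq(u-u^*)/R_0$. Then
\[
\dot v=A_\kappa v+(\nu-\nu^*)/R_0,\qquad(\nu_i-\nu_i^*)v_i\le0 .
\]
Hence $\|v\|\le C$ and $\frac{d}{dt}|v_i|\le C$, with $C$ independent of $R_0$. Fix $0<\sigma<\min\{1,t_*\}/4$. If $R_0$ is small enough in terms of $\sigma$, the following statements hold for $i=1,2$.
\begin{itemize}
\item On $[i+\sigma,T-1-\sigma]$, we have $u_i>0$, and so $\dot v_i=(A_\kappa v)_i$.
\item On $[0,i-\sigma]$ and $[T-1+\sigma/2,T]$, the function $\nu_i^*$ has a lower bound $c_\sigma>0$. There $v_i\ge0$, and $\dot v_i\le C-c_\sigma/R_0$ whenever $v_i>0$. Hence $v_i=0$ on $[\sigma,i-\sigma]$ and on $[T-1+\sigma,T]$.
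\item Consequently, $|v_i|\le C\sigma$ on $[\sigma,i+\sigma]$.
\end{itemize}
The equation $\dot v_0=(A_\kappa v)_0$ holds throughout. Following the phases in order, we obtain
\begin{align*}
v(1+\sigma)&=v_0(1)\,\mathbf e+O(\sigma),\\
v(2+\sigma)&=v_0(1)\,e^{\kappa}\exp(A')\mathbf e+O(\sigma),\\
v(T-1-\sigma)&=v_0(1)\,e^{\kappa(1+t_*)}\exp(t_*A)\exp(A')\mathbf e+O(\sigma),
\end{align*}
with constants independent of $\sigma$ and $R_0$. By~\eqref{eq:cancel}, $v_0(T-1-\sigma)=O(\sigma)$, and therefore $v_0(T-1+\sigma)=O(\sigma)$. From that time on, $v_1=v_2=0$, so $v(T)=O(\sigma)$. We fix $\sigma$, and then $R_0$, so that $\|u(T)\|\le R_0/(2\tau)$.

To treat $\varepsilon$-solutions, we use Skorokhod's reflection map~\cite{Sk61}, defined by
\[
(\Gamma\psi)_0=\psi_0,\qquad(\Gamma\psi)_i(t)=\psi_i(t)+\max_{t''\le t}[-\psi_i(t'')]_+\quad(i=1,2).
\]
It is Lipschitz continuous in the uniform norm. By Picard iteration, the equation
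\[
\bar u=\Gamma\Bigl(\Pi_K(u(0))+\int_0^{\,\cdot}(A_\kappa\bar u+b)\Bigr)
\]
has a solution on $[0,T]$, and $\bar u$ is a $0$-solution with $\|\bar u(0)\|\le R_0$. Write the given $\varepsilon$-solution as $u=\psi+N$, where $N(t)\coloneqq\int_0^t\nu$. For $t''\le t$, we have $N_i(t)\ge N_i(t'')\ge-\psi_i(t'')-\varepsilon$. If $N_i(t)>0$ and $t''\le t$ is the last time at which $u_i\le\varepsilon$, then $N_i(t)=N_i(t'')\le-\psi_i(t'')+\varepsilon$. Thus $|u_i-(\Gamma\psi)_i|\le\varepsilon$. Gronwall's inequality gives $\|u-\bar u\|\le C\varepsilon$, and the lemma follows for small $\varepsilon$.
\end{proof}

We next record how the two methods act on variables $u$ constrained to $K$. Let $\zeta$ denote the negative gradient of the objective in those variables. For~\eqref{eq:GD}, put $\gamma\coloneqq1/\rho$ and $\alpha\coloneqq\eta\rho$. The two updates are then
\[
\hat u=(1-\alpha)u+\alpha(\Pi_K(u)+\gamma\zeta)
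\qquad\text{and}\qquad
\hat u=(1-\alpha)u+\alpha\Pi_K(u+\gamma\zeta).
\]
Both are positively homogeneous in $(u,\zeta)$. Both have the form $\hat u=u+\alpha\gamma(\zeta+\nu)$ with $\nu_0=0$ and $\nu\ge0$. If $\alpha\le1$, then for $i=1,2$,
\begin{equation}\label{eq:step}
\nu_i=0\ \text{ if }u_i>\gamma\|\zeta\|,\qquad
\hat u_i\ge(1-\alpha)u_i-\alpha\gamma\|\zeta\|,\qquad
\|\hat u-u\|\le\dist(u,K)+\gamma\|\zeta\| .
\end{equation}

\subsection{Necessity of smoothness and linear convergence}

\begin{theorem}\label{thm:counter}
Let $x=(w,z)\in\R\times\R^3$ and $G(x)=\diag(z_1,z_2)$, with no equality constraints. There are an objective $f$, a nonempty open set $\mathcal O\subset\F$, and $\bar\gamma>0$ with the following properties.
\begin{enumerate}[{\rm(i)}]
\item The origin is a KKT point and $\partial^2f/\partial z_0^2\equiv-1$. In particular, WSONC fails at the origin, and no point satisfies~\eqref{eq:test} with a tolerance less than one.
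\item For every $x^0\in\mathcal O$, method~\eqref{eq:GD} converges to the origin for all parameters with $\rho_k\ge1/\bar\gamma$, $0<\eta_k\le1/\rho_k$, and $\sum_k\eta_k=\infty$. So does method~\eqref{eq:PG} for all parameters with $0<\gamma_k\le\bar\gamma$, $0<\alpha_k\le1$, and $\sum_k\alpha_k\gamma_k=\infty$.
\end{enumerate}
One can choose $f$ to be $C^\infty$. Alternatively, for any integer $r\ge2$, one can choose $f$ to be $C^r$ so that the convergence is linear whenever the parameters are constant.
\end{theorem}

\begin{proof}
For the two alternatives, take respectively
\[
g(w)=\frac{w^4}4,\quad\vartheta(w)=\frac1{2w^2},\quad\kappa=1,
\qquad\text{or}\qquad
g(w)=\frac{w^2}2,\quad\vartheta(w)=-\log|w|,\quad\kappa=r+1 .
\]
In both cases, $\vartheta'=-1/g'$. Define
\[
f(w,z)\coloneqq g(w)-\tfrac12z^\top Az-e^{-\kappa\vartheta(w)}\inner{b(\vartheta(w))}{z},
\]
where the last term is zero for $w=0$. All derivatives of $b$ are bounded, so $f$ is $C^\infty$ in the first case and $C^r$ in the second. Since $\nabla f(0)=0$ and $z_0$ does not occur in the constraints, (i) holds.

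Take $R_0,\varepsilon,C_0$ from Lemma~\ref{lm:trap} with $\tau=1$. We choose $\varepsilon'>0$ small, and then $\bar\gamma,\bar w>0$ small in terms of $\varepsilon'$. Below, $o(1)$ denotes quantities that tend to zero with $\bar\gamma$ and $\bar w$, uniformly in $k$ and in the parameters. Set
\[
\mathcal O\coloneqq\bigl\{(w,z):0<w<\bar w,\ \dist(\vartheta(w),T\mathbb Z)<\varepsilon',\ \|z\|<R_0e^{-\kappa\vartheta(w)},\ z_1>0,\ z_2>0\bigr\}.
\]
For $x^0\in\mathcal O$, put $s_k\coloneqq\vartheta(w^k)$ and $u^k\coloneqq e^{\kappa s_k}z^k$. Let $u(\cdot)$ interpolate the points $(s_k-s_0,u^k)$ linearly. We claim that, for all $k$,
\begin{equation}\label{eq:invariant}
0<w^k<\bar w,\qquad\|u^k\|\le C_0,\qquad u_1^k,u_2^k\ge-\varepsilon',
\end{equation}
and that, up to time $s_k-s_0$, the restriction of $u(\cdot)$ to each period is an $\varepsilon$-solution.

Assume this up to $k$. Since
\[
\partial_wf(x^k)=g'(w^k)\Bigl(1+\frac{e^{-2\kappa s_k}}{g'(w^k)^2}\inner{\dot b(s_k)-\kappa b(s_k)}{u^k}\Bigr)=g'(w^k)(1+o(1)),
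\]
we have $0<w^{k+1}<w^k$ and $w^{k+1}/w^k=1+o(1)$. Hence
\begin{equation}\label{eq:clock}
\Delta_k\coloneqq s_{k+1}-s_k=\int_{w^{k+1}}^{w^k}\frac{dw}{g'(w)}=\alpha_k\gamma_k(1+o(1)).
\end{equation}By homogeneity, $u^{k+1}=e^{\kappa\Delta_k}\hat u^k$, where $\hat u^k$ is the update of $u^k$ with $\zeta^k\coloneqq Au^k+b(s_k)$. For small $\bar\gamma$, we have $\gamma_k\|\zeta^k\|\le\varepsilon'/2$ and $\kappa\Delta_k\le\alpha_k/2$. Thus~\eqref{eq:step} gives, for $i=1,2$,
\[
u_i^{k+1}\ge-e^{\alpha_k/2}(1-\alpha_k/2)\varepsilon'\ge-\varepsilon',
\qquad\|u^{k+1}-u^k\|\le3\varepsilon' .
\]
If $\nu_i^k>0$, then $u_i\le4\varepsilon'$ on the whole new interpolation interval. On that interval,
\[
\dot u(t)=\frac{e^{\kappa\Delta_k}-1}{\Delta_k}u^k+\frac{\alpha_k\gamma_ke^{\kappa\Delta_k}}{\Delta_k}(\zeta^k+\nu^k)
=A_\kappa u(t)+b(t)+\nu(t)+e(t),
\]
where $\nu(t)$ is a positive multiple of $\nu^k$ and $\|e(t)\|\le C\varepsilon'+o(1)$. Here we used $\dist(s_0,T\mathbb Z)<\varepsilon'$. With our choice of constants, $\|e(t)\|\le\varepsilon/T$ and $4\varepsilon'\le\varepsilon$, so the extended interpolant is still an $\varepsilon$-solution on each period. Lemma~\ref{lm:trap}, applied to the periods in succession, gives $\|u^{k+1}\|\le C_0$. This proves the claim.

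By~\eqref{eq:clock}, $s_k\to\infty$. Hence $w^k\to0$, and~\eqref{eq:invariant} gives $\|z^k\|\le C_0e^{-\kappa s_k}\to0$. In the second alternative, $w^k=e^{-s_k}$, and $s_k$ grows linearly in $k$ when the parameters are constant.
\end{proof}

\subsection{Failure caused by penalty updates}

The objective above oscillates near its saddle point. The next result shows that the updates of the penalty parameter can supply the oscillation instead.

\begin{theorem}\label{thm:qp}
Let $\tau>1$ and $T_0>0$. Consider the penalty method whose $j$-th stage starts from the last iterate of the previous stage, uses $\rho_j=\rho_0\tau^j$, and takes $N_j\ge T_0\rho_j$ steps~\eqref{eq:GD} of size $T_0/N_j$. There is a QP with one equality constraint and two bound constraints, whose gradients are linearly independent, with the following property. For every sufficiently large $\rho_0$, there is a nonempty open set of initial points from which, for all such $N_j$, the method converges to a KKT point violating WSONC. The last iterate of stage $j$ satisfies $\|\nabla\phi_{\rho_j}\|\le C/\rho_j$.
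\end{theorem}

\begin{proof}
Multiplying the objective by a positive constant rescales $\eta$ and $\rho$ and preserves $\eta\rho$, so we may assume that $T_0=T$. Apply Lemma~\ref{lm:trap} with $\kappa=0$ and the given $\tau$. Choose $a>0$ with $\tau e^{-aT}\le1/2$, and put
\[
a_i\coloneqq ia,\qquad\beta_i\coloneqq\frac{\tau-1}{1-\tau e^{-a_iT}},
\qquad\text{so that}\quad\tau(1+\beta_ie^{-a_iT})=1+\beta_i .
\]
By the Weierstrass theorem in the variable $e^{-at}$, there are $c_1,\dots,c_N\in\R^3$ with
\[
\int_0^T\Bigl\|b(t)-\sum_{i=1}^N\beta_ie^{-a_it}c_i\Bigr\|\,dt\le\frac\varepsilon2 .
\]
For $(w_0,\dots,w_N,z)\in\R^{N+1}\times\R^3$, we minimize
\[
f\coloneqq-w_0+\frac12\sum_{i=1}^Na_i(w_i-w_0)^2-\frac12z^\top Az-\delta\sum_{i=1}^N(w_i-w_0)\inner{c_i}{z}
\]
subject to $w_0=0$ and $z\in K$. The origin is a KKT point, and the direction of $z_0$ shows that WSONC fails there. We choose $\varepsilon'>0$ small, then $\delta>0$ small, and then $\rho_0$ large.

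Within a stage with parameters $\rho$ and $\eta$, put $\omega\coloneqq\rho w$ and $u\coloneqq\rho z/\delta$. We claim that if the stage begins with
\begin{equation}\label{eq:start}
|\omega_0-1|\le\tau,\qquad|\omega_i-1-\beta_i|\le\varepsilon'\ \ (i\ge1),\qquad\|u\|\le R_0,\qquad u_1,u_2\ge-\varepsilon',
\end{equation}
then so does the next one. As long as $\max_i|\omega_i|\le3\tau$ and $\|u\|\le C_0$, a step has the form
\[
\omega_0^+=\omega_0+\eta\rho(1-\omega_0)+O(\eta),\qquad
\omega_i^+=\omega_i-\eta a_i(\omega_i-\omega_0)+O(\eta\delta^2),
\]
and $u$ is updated with $\zeta=Au+\sum_i(\omega_i-\omega_0)c_i$. Since $\eta\rho\le1$, these equations and~\eqref{eq:step} give, after $k$ steps,
\begin{align*}
|\omega_0^k-1|&\le\tau(1-\eta\rho)^k+C/\rho,\\
\omega_i^k-1&=e^{-a_ik\eta}(\omega_i^0-1)+O(\rho^{-1}+\delta^2)&&(i\ge1),\\
u_i^k&\ge-\varepsilon'(1-\eta\rho)^k-C/\rho&&(i=1,2).
\end{align*}
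The second estimate uses $\eta\sum_k|\omega_0^k-1|\le C/\rho$, which follows from the first. Thus the forcing $\sum_i(\omega_i-\omega_0)c_i$ differs from $b$ by at most $\varepsilon/2+C(\varepsilon'+\rho^{-1}+\delta^2)$ in the $L^1$ norm. By~\eqref{eq:step}, the linear interpolant of the points $(k\eta,u^k)$ is an $\varepsilon$-solution. These estimates and Lemma~\ref{lm:trap} show, by induction on $k$, that the bounds $\max_i|\omega_i|\le3\tau$ and $\|u\|\le C_0$ persist throughout the stage.

At the end of the stage, we have $\omega_0=1+O(1/\rho)$, $\dist(u,K)=O(1/\rho)$, $\|u\|\le R_0/\tau$, and
\[
|\tau\omega_i-1-\beta_i|\le\varepsilon'/2+C(\rho^{-1}+\delta^2)\le\varepsilon'\quad(i\ge1).
\]
The penalty update multiplies $\omega$ and $u$ by $\tau$, which restores~\eqref{eq:start}. This proves the claim.

The set described by~\eqref{eq:start} has nonempty interior, and all iterates of stage $j$ are $O(1/\rho_j)$. At the end of a stage, $\rho w_0-1=O(1/\rho)$ and $\rho\dist(z,K)=O(1/\rho)$. All other terms of $\nabla\phi_\rho$ are linear in the iterate with bounded coefficients. Hence $\|\nabla\phi_\rho\|\le C/\rho$ there.
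\end{proof}

\begin{remark}
In both theorems, the constraints are affine and $G(0)=0$. Robinson's constraint qualification and WCR hold at the origin, so the origin is not an AKKT2 point by Proposition~\ref{prop:LYF}. Thus the second inequality in~\eqref{eq:test} cannot be replaced by a random choice of the first iterate, even for QPs. The feasible sets can be made compact by adding distant bounds, which do not affect the iterates.
\end{remark}

Table~\ref{tab:summary} collects the results for NLP problems.

\begin{table}[htbp]
\centering
\begin{tabular}{llll}
\toprule
Data & Parameters & Convergence & Second-order optimality almost surely\\
\midrule
QP & constant & any & yes (Corollary~\ref{cor:qp})\\
$C^\infty$ & constant & linear & yes (Theorems~\ref{thm:penalty} and~\ref{thm:projected})\\
$C^\infty$ & constant & sublinear & can fail (Theorem~\ref{thm:counter})\\
$C^r$, $r<\infty$ & constant & linear & can fail (Theorem~\ref{thm:counter})\\
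QP & $\rho_j=\rho_0\tau^j$ & linear in $j$ & can fail (Theorem~\ref{thm:qp})\\
\bottomrule
\end{tabular}
\caption{Random initialization without strict complementarity}
\label{tab:summary}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For $C^\infty$ data and linearly convergent iterates, gradient methods attain weak second-order optimality from almost every initial point without strict complementarity. Each of the two assumptions is needed, and a penalty method without a second-order test can fail even for a QP.

Two cases are not settled here. The first is a multiple zero eigenvalue within one semidefinite block, where the local model is no longer piecewise quadratic. The second is sublinear convergence with analytic data and constant parameters. Extending our argument to either case would require a non-oscillation property for slowly converging gradient sequences, related to the questions discussed in~\cite{KMP00}.

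\end{document}
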